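\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rk}{\mathbf{r}}
\newcommand{\zug}[1]{\langle #1\rangle}
\newcommand{\DAG}{\textsc{dag}}
\newcommand{\standout}[1]{\medskip\noindent\textbf{#1:}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\tight}{tight}
\DeclareMathOperator{\tighten}{tighten}
\DeclareMathOperator{\torank}{torank}

\title{Retrospective B\"uchi Complementation Without Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

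\begin{document}
\maketitle

\begin{abstract}
Fogarty, Kupferman, Wilke, and Vardi joined the rank-based and slice-based approaches to B\"uchi
complementation by means of a \emph{retrospective ranking}. The resulting complement is
deterministic in the limit, has at most two successors for each state and letter, and meets Schewe's
bound of roughly $(0.76n)^n$ states. Their proof prunes the \DAG{} of all runs twice, analyzes the
tree of classes that remains, and transfers the conclusions back to the original \DAG.

We give a short, self-contained proof of this theorem that uses no pruning. We read the visits of a
run to accepting states as the binary digits of a number. On a rejected word these numbers contain
no infinite increasing sequence, so the largest number with which a node can be reached is
eventually constant along every path. The retrospective rank of a node is the position of its number
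relative to a finite set of earlier numbers. The transition rules and the correctness of the
complement follow directly from this formula.
\end{abstract}

\section{Introduction}

In automata-based verification, a system meets its specification when none of its behaviors lies in
the complement of the specification. If the specification is a nondeterministic B\"uchi automaton,
that automaton has to be complemented. Both the size and the shape of the complement matter. For
probabilistic systems, in particular, one wants it to be \emph{deterministic in the limit}: to make
no more choices once it has seen an accepting state \cite{CY95}.

B\"uchi's complementation \cite{Buc62} is based on congruences. It is conceptually simple (see
\cite{TV26}), but its standard form needs $2^{O(n^2)}$ states for an input with $n$ states
\cite{SVW87}. Safra reached $2^{O(n\log n)}$ through determinization \cite{Saf88}. The
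\emph{rank-based} approach of Kupferman and Vardi \cite{KV01}, which has its roots in Klarlund's
progress measures \cite{Kla91}, instead guesses ranks that certify that all runs reject. Tight
rankings \cite{FKV06} and Schewe's cut-point construction \cite{Sch09} bring its cost down to
$O(\tight(n+1))$, where $\tight(n)$ counts the tight rankings of $n$ states. This bound is
customarily abbreviated $(0.76n)^n$, and it is optimal up to a polynomial factor \cite{Yan08}.
Schewe's automata, however, are not deterministic in the limit.

The \emph{slice-based} approach of K\"ahler and Wilke \cite{KW08} orders states by their past visits
to accepting states. Fogarty, Kupferman, Wilke, and Vardi \cite{FKWV13} showed that ranks can be
computed from this order once a single position in the word has been guessed. Their
\emph{retrospective ranking} yields a complement that meets Schewe's bound, is deterministic in the
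limit, and has nondeterminism of degree two. Closely related constructions are due to Tsai, Fogarty,
Vardi, and Tsay \cite{TFVT14}, who decorate slices deterministically and merge adjacent nodes, and
to Allred and Ultes-Nitsche \cite{AU18}, who reach $(0.76n)^n$ with slice-like tuples of sets.

The usual analysis of such constructions begins by \emph{pruning}: of all the ways to reach a state,
only those with the best history are kept. One proves that an accepting run survives, that the
survivors form a tree of bounded width, and that on a rejected word all sufficiently late accepting
nodes of the tree have finitely many descendants \cite{KW08,FKWV13,TFVT14,FKVW15}. More work is then
needed, because the small automaton merges nodes of the tree and so does not follow its edges
faithfully. In \cite{FKWV13} this work consists of showing that ranks defined on the pruned graph
behave well on the deleted edges too, and then matching them with the automaton through six
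invariants.

In this paper we prove the theorem of \cite{FKWV13} without these steps. Let a visit to an accepting
state at time $i$ be worth $2^{-i}$, and let the \emph{value} of a state at a given time be the
largest total of a run that reaches it. The proof consists of three observations.
\begin{enumerate}
\item On a rejected word there is no infinite increasing sequence of values. Hence the value is
eventually constant along \emph{every} run.
\item At most $n$ values occur at any time. Hence there are at most $n$ such constants, and from
some time $k$ on they are all present.
\item Give odd ranks to the values that have been present ever since time $k$, and even ranks to the
gaps between them. These are exactly the ranks that the automaton computes.
\end{enumerate}
Thus every run ends in an odd rank. The construction is that of \cite{FKWV13}, with one misprinted
definition corrected and with minor changes in the bookkeeping of Schewe's cut-point. The idea of
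maximizing over histories is also taken from \cite{KW08,FKWV13}: a value is a \emph{profile} of
\cite{FKWV13}, read in binary. The first observation is a form of a classical fact about the
Kleene--Brouwer order \cite[Section~2.G]{Kec95}. Our contribution is the proof that results from
combining them.

\section{Preliminaries}\label{sec:prelim}

We fix a nondeterministic B\"uchi automaton (NBW) $\A=\zug{\Sigma,Q,Q^{in},\rho,F}$, with initial
states $Q^{in}$, transition function $\rho\colon Q\times\Sigma\to 2^Q$, and accepting states $F$.
Let $n=|Q|$ and $m=2|Q\setminus F|$, and write $\rho(S,\sigma)=\bigcup_{p\in S}\rho(p,\sigma)$. A
\emph{run} on $w=\sigma_0\sigma_1\cdots$ is a finite or infinite sequence $p_0,p_1,\ldots$ with
$p_0\in Q^{in}$ and $p_{i+1}\in\rho(p_i,\sigma_i)$. It is \emph{accepting} if it visits $F$
infinitely often, and $L(\A)$ is the set of words that have an accepting run. An NBW is
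\emph{deterministic in the limit} if the states reachable from its accepting states have at most one
successor on each letter. We write $[P]$ for $1$ if $P$ holds and for $0$ otherwise.

\standout{Run \textsc{dag}s}
Given $w$, let $S_0=Q^{in}$ and $S_{i+1}=\rho(S_i,\sigma_i)$. Call $p\in S_i$ a \emph{parent} of
$q\in S_{i+1}$ if $q\in\rho(p,\sigma_i)$. Level $i$ of the \emph{run} \DAG{} $G$ consists of the
nodes $\zug{q,i}$ with $q\in S_i$, and edges lead from parents to children. We identify a node with
its state when the level is clear.

A \emph{ranking} maps the nodes of $G$ to $\{0,\ldots,m\}$ so that accepting states have even ranks
and no edge leads to a higher rank. On an infinite path the rank is then eventually constant. The
ranking is \emph{odd} if this constant is odd for every infinite path \cite{KV01}. On an accepting
run the constant is even, so
\begin{equation}\label{eq:sound}
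\text{if $G$ has an odd ranking, then $w\notin L(\A)$.}
\end{equation}

\standout{Level Rankings}
A \emph{level ranking} is a function $f\colon S\to\{0,\ldots,m\}$, for a possibly empty set
$S\subseteq Q$, that is even on $S\cap F$. It is \emph{tight} if every odd number below a rank taken
by $f$ is itself taken by $f$. Following \cite{FKWV13}, define\footnote{The displayed definition in
the arXiv version of \cite{FKWV13} has the effect of $[q\notin F]$ in place of
$[f(q)\text{ is odd}]$. This is a misprint. It contradicts the accompanying remark that tight level
rankings are left unchanged, and it would make the complement accept a word whose only run
alternates between an accepting and a non-accepting state.}
\[
\tighten(f)(q)=2\,\bigl|\{\ell \mid \ell\text{ is an odd rank taken by $f$, and }\ell<f(q)\}\bigr|
+[f(q)\text{ is odd}].
\]
This operation preserves parity, raises no rank, and renumbers the odd ranks as $1,3,5,\ldots$, so
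that the result is tight. For $q\in\rho(S,\sigma)$, let $f^\sigma(q)$ be
$\min\{f(p)\mid p\in S,\ q\in\rho(p,\sigma)\}$, rounded down to an even number if $q\in F$. The
\emph{$\sigma$-successor} of $f$ is $\tighten(f^\sigma)$.

Every level ranking $f_{k+1}$ with domain $S_{k+1}$ \emph{generates} a ranking of $G$: give rank $m$
to the levels $0,\ldots,k$, use $f_{k+1}$ on level $k+1$, and for $i>k$ use the $\sigma_i$-successor
$f_{i+1}$ of $f_i$ on level $i+1$. This is a ranking because a successor is even on $F$ and ranks no
state above any of its parents.

\standout{Cut-Points}
Whether a ranking is odd can be tested with an obligation set \cite{MH84}, either for all even ranks
together \cite{KV01} or for one at a time \cite{Sch09}. To cover both, let a \emph{schedule} be a
partition $\B=\zug{B_0,\ldots,B_{d-1}}$ of $\{0,2,\ldots,m\}$. The \emph{update} of a set
$O\subseteq Q$ and an index $j<d$, given a letter $\sigma$ and the next level ranking $f'$, is
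\begin{equation}\label{eq:cut}
\begin{aligned}
j'&=j, & O'&=\{q\in\rho(O,\sigma)\mid f'(q)\in B_{j'}\} &&\text{if }O\neq\emptyset,\\
j'&=(j+1)\bmod d,\quad & O'&=\{q\mid f'(q)\in B_{j'}\} &&\text{if }O=\emptyset.
\end{aligned}
\end{equation}
The following lemma is standard.

\begin{lemma}\label{lem:cut}
Consider a ranking of $G$. Start with $O=\emptyset$ and $j=0$ on some level, and apply
\eqref{eq:cut} from each level to the next. The ranking is odd iff $O$ is empty infinitely often.
\end{lemma}
\begin{proof}
If $O$ is nonempty from some level on, then on all later levels each member of $O$ has a parent in
the preceding $O$. K\"onig's Lemma gives an infinite path through these sets, and all its ranks are
even. Conversely, suppose that $O$ is empty infinitely often and that some infinite path ends in a
rank in $B_j$. The index cycles forever, so after the path has reached its final rank, $O$ is at
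some point refilled from $B_j$. From then on the path stays in $O$, a contradiction.
\end{proof}

\section{Analyzing \textsc{dag}s With Values}\label{sec:values}

Fix a word $w$. The \emph{value} of a finite or infinite run $\pi=p_0,p_1,\ldots$ on $w$ is
\[
\val(\pi)=\sum_{i\,:\,p_i\in F}2^{-i}\ \in[0,2].
\]

\begin{lemma}\label{lem:ascending}
If there are finite runs $\pi_0,\pi_1,\ldots$ on $w$ with $\val(\pi_0)<\val(\pi_1)<\cdots$, then
$w\in L(\A)$.
\end{lemma}
\begin{proof}
Let $x$ be the limit of the values. The runs $\pi_l$ are distinct, so by K\"onig's Lemma there is an
infinite run $\pi$ each of whose finite prefixes is a prefix of infinitely many $\pi_l$. Two runs
that share their first $i+1$ states differ in value by at most $2^{-i}$. Hence $\val(\pi)=x$. Every
finite prefix of $\pi$, however, has value at most $\val(\pi_l)$ for some $l$, which is less than
$x$. Thus no finite prefix contains all the visits of $\pi$ to $F$, and $\pi$ is accepting.
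\end{proof}

The \emph{value} $h_i(q)$ of a node $\zug{q,i}$ is the largest value of a run $p_0,\ldots,p_i$ with
$p_i=q$. Let $H_i=\{h_i(q)\mid q\in S_i\}$. This set has at most $n$ elements, all of them integer
multiples of $2^{-i}$. A \emph{best parent} of $q\in S_{i+1}$ is a parent $p$ for which $h_i(p)$ is
largest. For such a parent,
\begin{equation}\label{eq:step}
h_{i+1}(q)=h_i(p)+[q\in F]\cdot 2^{-(i+1)}.
\end{equation}
In particular, no edge of $G$ leads to a smaller value.

\begin{corollary}\label{cor:settle}
If $w\notin L(\A)$, then the following holds for all sufficiently large $k$. On every infinite path
of $G$, the value is eventually equal to a constant in $\bigcap_{i\ge k}H_i$.
\end{corollary}
\begin{proof}
The values along a path do not decrease, so by Lemma~\ref{lem:ascending} they are eventually
constant. The constant belongs to all but finitely many of the sets $H_i$. At most $n$ numbers have
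this property, since $n+1$ of them would lie in a common $H_i$. Therefore, for large $k$, they all
belong to every $H_i$ with $i\ge k$.
\end{proof}

\begin{example}\label{ex:one}
Take a one-letter alphabet and the transitions $p\to p$, $p\to q$, $q\to r$, and $r\to r$, with
$Q^{in}=\{p\}$ and $F=\{q\}$. The only word is rejected. We have $h_i(p)=0$ for all $i$,
$h_i(q)=2^{-i}$ for $i\ge1$, and $h_i(r)=1/2$ for $i\geq2$. Infinitely many values occur, but every
infinite path ends in $0$ or in $1/2$. Corollary~\ref{cor:settle} holds for $k\ge1$.
\end{example}

\section{Retrospection}\label{sec:retro}

In this section we turn values into ranks, and check that the ranks can be computed without storing
the values.

\subsection{From Values to Rankings}

The \emph{position} of a number $x$ relative to a finite set $T$ of numbers is
\[
\pos_T(x)=2\,|\{t\in T\mid t>x\}|+[x\in T].
\]
From the top down, the elements of $T$ have the positions $1,3,5,\ldots$, and the gaps around them
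have the positions $0,2,4,\ldots$. In particular, $\pos_T$ is non-increasing.

\begin{definition}\label{def:retro}
Fix $k\in\N$. For $i>k$ and $q\in S_i$, let
\[
T_i=H_k\cap H_{k+1}\cap\cdots\cap H_i
\qquad\text{and}\qquad
f_i(q)=\pos_{T_i}(h_i(q)).
\]
The \emph{$k$-retrospective ranking} $\rk^k$ maps $\zug{q,i}$ to $m$ if $i\le k$, and to $f_i(q)$ if
$i>k$.
\end{definition}

This is the ranking of \cite{FKWV13}, although our proof does not depend on that fact (see
Appendix~\ref{app:profiles}).

\begin{example}
Consider the levels $i\ge2$ in Example~\ref{ex:one}. For $k=0$ we have $T_i=\{0\}$, and $p,q,r$ have
the ranks $1,0,0$. This ranking is not odd. For $k=1$ we have $T_i=\{0,1/2\}$, the ranks are
$3,2,1$, and the ranking is odd.
\end{example}

Before it starts to rank, the automaton of \cite{FKWV13} stores a \emph{preordered subset}: a pair
$\cS=\zug{S,\preceq}$ in which $\preceq$ is a total preorder on $S\subseteq Q$. It uses three
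definitions.
\begin{itemize}
\item The initial preordered subset $\cS^{in}$ is $Q^{in}$, ordered by $[q\in F]$.
\item The \emph{$\sigma$-successor} of $\cS$ is $\rho(S,\sigma)$, where two states are compared by
their $\preceq$-greatest $\sigma$-predecessors in $S$, and in case of a tie by $[q\in F]$.
\item The level ranking $\torank(\cS)$ maps $q\in S$ to $2\beta(q)+[q\notin F]$. Here $\beta(q)$ is
the number of $\preceq$-classes that lie strictly above $q$ and contain a state outside $F$.
\end{itemize}
If $s$ classes contain a state outside $F$, then $\torank(\cS)$ takes the odd ranks
$1,3,\ldots,2s-1$ and no rank above $2s\le m$. So it is indeed a tight level ranking.

\begin{lemma}\label{lem:compute}
Let $\cS_i$ be the set $S_i$ ordered by $h_i$, and let $k$ and $f_i$ be as in
Definition~\ref{def:retro}.
\begin{enumerate}
\item $\cS_0=\cS^{in}$, and $\cS_{i+1}$ is the $\sigma_i$-successor of $\cS_i$ for all $i$.
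\item $f_{k+1}=\torank(\cS_{k+1})$.
\item $f_{i+1}$ is the $\sigma_i$-successor of $f_i$ for all $i>k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be a best parent of $q\in S_{i+1}$. All three parts come from the following reading of
\eqref{eq:step}.
\begin{itemize}
\item[$(*)$] If $q\notin F$, then $h_{i+1}(q)=h_i(p)$. If $q\in F$, then $h_{i+1}(q)$ is larger than
$h_i(p)$ and smaller than every element of $H_i$ above $h_i(p)$.
\end{itemize}

(1) We have $h_0(q)=[q\in F]$. By $(*)$, a strict inequality between the values of best parents
passes to their children. If the best parents have equal values, then by \eqref{eq:step} membership
in $F$ decides.

(2) By $(*)$, $h_{k+1}(q)\in H_k$ iff $q\notin F$. So $T_{k+1}$ consists of the values of the classes
of $\cS_{k+1}$ that contain a state outside $F$, and $f_{k+1}(q)=2\beta(q)+[q\notin F]$.

(3) Since $\pos_{T_i}$ is non-increasing, $p$ has the least rank among the parents of $q$. Since
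$T_i\subseteq H_i$, it follows from $(*)$ that $\pos_{T_i}(h_{i+1}(q))$ equals $f_i(p)$ if
$q\notin F$, and equals $2|\{t\in T_i\mid t>h_i(p)\}|$ if $q\in F$. The latter is $f_i(p)$ rounded
down to an even number. In both cases,
\[
f_i^{\sigma_i}(q)=\pos_{T_i}(h_{i+1}(q)).
\]
The odd ranks taken by $f_i^{\sigma_i}$ are therefore the distinct numbers $\pos_{T_i}(t)$ with
$t\in T_i\cap H_{i+1}=T_{i+1}$. Such a rank is below $f_i^{\sigma_i}(q)$ iff $t>h_{i+1}(q)$, and
$f_i^{\sigma_i}(q)$ is odd iff $h_{i+1}(q)\in T_{i+1}$. Hence
$\tighten(f_i^{\sigma_i})(q)=\pos_{T_{i+1}}(h_{i+1}(q))=f_{i+1}(q)$.
\end{proof}

\begin{corollary}\label{cor:odd}
For every $k$, the map $\rk^k$ is the ranking generated by $\torank(\cS_{k+1})$. If
$w\notin L(\A)$, then $\rk^k$ is odd for all sufficiently large $k$.
\end{corollary}
\begin{proof}
The first claim restates parts (2) and (3) of Lemma~\ref{lem:compute}. For $k$ as in
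Corollary~\ref{cor:settle}, the final value of each infinite path lies in every $T_i$, and so has an
odd position.
\end{proof}

\subsection{The Complement}

The complement follows preordered subsets in a first stage and level rankings in a second. Its only
choice is when to change stages.

\begin{definition}\label{def:aut}
For a schedule $\B=\zug{B_0,\ldots,B_{d-1}}$, the NBW $\A_\B$ over $\Sigma$ is defined as follows.
\begin{itemize}
\item The states are the preordered subsets, and the triples $\zug{f,O,j}$ in which $f$ is a tight
level ranking, $0\le j<d$, and $O\subseteq f^{-1}(B_j)$.
\item The initial state is $\cS^{in}$. The accepting states are the triples with $O=\emptyset$.
\item On $\sigma$, a preordered subset moves to its $\sigma$-successor $\cS'$ or to
$\zug{\torank(\cS'),\emptyset,0}$.
\item On $\sigma$, a triple $\zug{f,O,j}$ moves to $\zug{f',O',j'}$, where $f'$ is the
$\sigma$-successor of $f$, and $O'$ and $j'$ are given by \eqref{eq:cut}.
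\end{itemize}
\end{definition}

When $\B$ has a single block, the index is always $0$, and $\A_\B$ is the automaton $\A_L$ of
\cite[Section~4]{FKWV13}, up to unreachable states.

\begin{theorem}\label{thm:correct}
For every NBW $\A$ and every schedule $\B$, we have $L(\A_\B)=\Sigma^\omega\setminus L(\A)$.
\end{theorem}
\begin{proof}
Consider a word $w$. The run of $\A_\B$ that stays in the first stage is not accepting. For every
$k\in\N$ there is exactly one run that enters the second stage on level $k+1$, and there are no other
infinite runs. By Lemma~\ref{lem:compute} this run follows $\rk^k$, and by Lemma~\ref{lem:cut} it is
accepting iff $\rk^k$ is odd. By \eqref{eq:sound} and Corollary~\ref{cor:odd}, some $\rk^k$ is odd
iff $w\notin L(\A)$.
\end{proof}

\section{Size and Variations}\label{sec:size}

Let $\A_{Sch}$ be the automaton $\A_\B$ for the schedule $B_j=\{2j\}$, which checks one even rank at
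a time.\footnote{This is the variant $\A_{Schewe}$ of \cite[Section~5]{FKWV13}, up to bookkeeping.
We keep $O$ inside the rank being checked and accept whenever $O$ is empty, as in \cite{Sch09}, and
our index cycles through all even ranks up to $m$.} Theorem~\ref{thm:correct} already shows that it
is correct, so it remains to count its states. Let $\tight(n)$ be the number of functions from an
$n$-element set to $\N$ whose maximum is odd and that take every odd number up to their maximum.

The growth rates below are known \cite{FKV06,Sch09}, and an exact evaluation of the constant $0.76$
appears in \cite{AU18}. We include a short count for completeness. For $a\in\{1,2\}$, let $c_a$ be
the positive solution of $e^{az}(e^z-1)=1$. Then $c_1=\ln\frac{1+\sqrt5}{2}$ and $c_2=0.3822\ldots$.
Up to polynomial factors, $n!/c_a^n$ is $(n/(ec_a))^n$, where $1/(ec_1)=0.7644\ldots$ and
$1/(ec_2)=0.9624\ldots$. These are the constants abbreviated in the literature as $0.76$ and $0.96$.

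\begin{theorem}\label{thm:main}
Let $\A$ be an NBW with $n$ states. Both $\A_L$ and $\A_{Sch}$ accept
$\Sigma^\omega\setminus L(\A)$, are deterministic in the limit, and have one initial state and at
most two successors for each state and letter. The automaton $\A_L$ has $O(n!/c_2^n)$ states, and
$\A_{Sch}$ has $O((n+1)!/c_1^n)=O(\tight(n+1))$ states.
\end{theorem}
\begin{proof}
The language is given by Theorem~\ref{thm:correct}. The claims about nondeterminism are immediate
from Definition~\ref{def:aut}, since only triples are reachable from accepting states.

We count with exponential generating functions. In an ordered partition of $Q$, a part that may be
empty contributes a factor $e^z$, and a nonempty part contributes $e^z-1$. Put
$P_a=e^{az}(e^z-1)$ and $U_a=1/(1-P_a)$. A function counted by $\tight(n)$ is a sequence of pairs,
each consisting of a possibly empty even rank and a nonempty odd rank. So $\tight(n)$ has the
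generating function $U_1$. Ignoring the constraints imposed by $F$ and $m$, we obtain the following
upper bounds.
\begin{itemize}
\item For preordered subsets, $e^zU_1$. Set aside the absent states, and give the classes the ranks
$1,3,5,\ldots$.
\item For the triples of $\A_L$, $e^{3z}U_2$. Each even rank is split in two by $O$. The three
additional parts are the absent states and the two halves of the even rank above all odd ranks.
\item For the triples of $\A_{Sch}$ with a fixed index $j$, $e^{3z}U_1$. Set aside the absent
states, the set $O$, whose rank is known to be $2j$, and the remaining states ranked above all odd
ranks. There are at most $n+1$ indices.
\end{itemize}
We have $P_a(0)=0$, and all other Taylor coefficients of $P_a$ are positive. Hence $P_a'(c_a)>0$,
and $|P_a(z)|<1$ whenever $|z|\le c_a$ and $z\ne c_a$. For fixed $b\ge0$, the only pole of the
meromorphic function $e^{bz}U_a$ in the disc $|z|\le c_a$ is thus a simple pole at $c_a$. The $n$th
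Taylor coefficient of such a function has order $\Theta(c_a^{-n})$ \cite[Theorem~IV.10]{FS09}.
Multiplying by $n!$ and using $c_2<c_1$ gives both bounds, as well as $\tight(n)=\Theta(n!/c_1^n)$.
\end{proof}

A second variation in \cite{FKWV13}, intended for symbolic encoding, drops the preorder at the price
of more nondeterminism. The automaton $\A_{Symb}$ starts in the set $Q^{in}$. On $\sigma$, a set $S$
moves to $\rho(S,\sigma)$, or to $\zug{f,\emptyset,0}$ for any level ranking $f$, tight or not, with
domain $\rho(S,\sigma)$. Triples move and accept as in $\A_L$, so $\A_{Symb}$ is also deterministic
in the limit.

\begin{theorem}
For every NBW $\A$, we have $L(\A_{Symb})=\Sigma^\omega\setminus L(\A)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cut}, $\A_{Symb}$ accepts $w$ iff, for some $k$, some level ranking with domain
$S_{k+1}$ generates an odd ranking. By \eqref{eq:sound} and Corollary~\ref{cor:odd}, this holds iff
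$w\notin L(\A)$.
\end{proof}

\section{Discussion}

Apart from the standard cut-point test, the correctness proof consists of one compactness argument
(Lemma~\ref{lem:ascending}), one use of the pigeonhole principle (Corollary~\ref{cor:settle}), and
one calculation (Lemma~\ref{lem:compute}). It is shorter than the proofs by pruning for two reasons.

First, values are compared across levels. When histories are used only to order the states of one
level, the natural object of study is the tree of best parents, and one has to prove that this tree
accounts for all runs. As numbers, histories are monotone along every edge of $G$. Thus
Corollary~\ref{cor:settle} speaks of all paths from the start, which is what an odd ranking
requires. We need no lexicographically maximal accepting run, no distinction between nodes with
finitely and infinitely many descendants, and no argument about paths that leave the tree. The
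intermediate slice automaton of \cite{FKWV13}, which guesses that distinction, plays no role, and we
have not treated it.

Second, ranks have a closed form. Merging adjacent classes needs no justification, since it only
means that numbers in the same gap of $T_i$ have the same position. Tightening is the intersection
of $T_i$ with $H_{i+1}$. The single invariant $f_i=\pos_{T_i}\circ h_i$ therefore describes all the
ranks of the second stage. It also says what the automaton is guessing: a time by which all the
values that will last forever have appeared.

\appendix
\section{Profiles}\label{app:profiles}

We check that Definition~\ref{def:retro} agrees with the retrospective ranking of \cite{FKWV13}.
There, the profile of a run $p_0,\ldots,p_i$ is the word $[p_0\in F]\cdots[p_i\in F]$, and the
profile of a node is the lexicographically largest profile of a run to it. This word is the binary
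expansion of the value of the node. So the classes of equal profile on level $i$ correspond, in
order, to the elements of $H_i$, and the edges kept by pruning are those from best parents.

Nodes on the levels up to $k$ are labeled $\top$ in \cite{FKWV13}. On later levels, accepting nodes
are labeled $\bot$, and the other nodes copy the label of a best parent. Put $T_k=H_k$. By $(*)$ in
the proof of Lemma~\ref{lem:compute} and induction on $i\ge k$, the node $\zug{q,i}$ is labeled
$\top$ iff $h_i(q)\in T_i$. The rank given in \cite{FKWV13} to a node after level $k$ is twice the
number of $\top$-labeled classes above it, plus one if the node itself is labeled $\top$. This is
$\pos_{T_i}(h_i(q))$.

\end{document}
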